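# A SHORT PROOF OF THE CONVERGENCE OF STEEPEST DESCENT FOR CLOSED LINEAR OPERATORS WITH CLOSED RANGE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Lee and Nashed proved that steepest descent in the graph norm converges to a least-squares solution of $Mx=g$ whenever $M$ is a closed linear operator between Hilbert spaces with closed range. The operator need not be bounded or densely defined. We give a short proof of their full theorem from the projection theorem and the closed graph theorem. One orthogonal decomposition produces the descent direction, and one identity expresses the error in terms of that direction.

**1. Introduction.** For a bounded operator with closed range, the convergence of steepest descent to a least-squares solution is due to Nashed [8]; see also [4, 5]. Locker [7] treated regular ordinary differential operators by working in the graph norm. Lee and Nashed [6, Theorem 3.4] extended the result to every closed operator $M$ with closed range.

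Their proof is a reduction to [8]. It computes the adjoint of $M$ in the graph topology, using a product formula for adjoints of subspaces [1], the closedness of operator parts, and a closed range theorem for subspaces [2]. It then brings in a least-squares theory for multi-valued operators, identifies the generalized inverses in the two topologies, and refers to the bounded case for the convergence itself. The graph topology adjoint can now also be obtained from the calculus of graph projections in [3, 12]. That calculus has its own preliminaries, and it leaves the remaining steps in place. We know of no published proof that avoids this reduction.

Our aim is to prove the theorem directly (Theorem 3.2 below), including the part for which [6] refers to [8]. Two observations do the work. First, the equation that defines the descent direction $r_n$ *is* the orthogonal decomposition of $\{0,Mx_n-g\}$ along the graph of $M$. Second, if the range is closed and $K$ is the generalized inverse of $M$, then
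$$x_n-u=r_n+KK^*r_n$$
for a fixed least-squares solution $u$. Convergence can thus be read off from $r_n\to0$. The proof needs no theorem on multi-valued operators, no closed range theorem, and no second generalized inverse. It also needs no Cauchy sequence argument or spectral estimate, and its only estimate is that the step lengths are at least $1$. The classical ingredients are credited in the remarks.

Throughout, $H_1,H_2$ are real or complex Hilbert spaces, and $M\subset H_1\oplus H_2$ is a closed linear operator, identified with its graph. Ordered pairs are written $\{x,y\}$. Put $D:=\operatorname{Dom}M$ and $N:=\operatorname{Null}M$; the subspace $N$ is closed because $M$ is. The graph topology on $D$ is given by the norm $\|z\|_M:=(\|z\|^2+\|Mz\|^2)^{1/2}$. The *adjoint* $M^*\subset H_2\oplus H_1$ is defined by
$$\{w,v\}\in M^*\iff\{-v,w\}\in M^\perp\iff\langle v,z\rangle=\langle w,Mz\rangle\ \text{ for all }z\in D.$$
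It is immediate from this definition that
$$M^*(0)=D^\perp,\qquad \operatorname{Null}M^*=(\operatorname{Range}M)^\perp,\qquad \operatorname{Range}M^*\subset N^\perp .$$
For $w\in\operatorname{Dom}M^*$, the set $M^*(w):=\{v\mid\{w,v\}\in M^*\}$ is a coset of $D^\perp$. The *operator part* $S=S_{M^*}$ assigns to $w$ the unique member of this coset that is orthogonal to $D^\perp$. In particular,
$$\text{for } r\in D:\qquad \{w,r\}\in S\iff\{-r,w\}\in M^\perp. \tag{1.1}$$

---

2020 *Mathematics Subject Classification.* 47A05, 47A50, 65J10.

*Key words and phrases.* Steepest descent, closed operator, graph norm, least-squares solution, generalized inverse.

---

**2. Projection onto the graph.** The next proposition shows that the descent direction exists and gives the identity that we shall use. The range of $M$ need not be closed here.

**PROPOSITION 2.1.** *The operator $MS+I$ maps its domain bijectively onto $H_2$. For every $e\in H_2$, the vector $r:=S(MS+I)^{-1}e$ belongs to $D$ and satisfies*
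$$\langle r,z\rangle+\langle Mr,Mz\rangle=\langle e,Mz\rangle\qquad(z\in D). \tag{2.1}$$

PROOF. The equation $(MS+I)w=e$ means that $r=Sw$ is defined, lies in $D$, and satisfies $Mr+w=e$. By (1.1), this is equivalent to
$$\{0,e\}=\{r,Mr\}+\{-r,w\},\qquad \{r,Mr\}\in M,\quad\{-r,w\}\in M^\perp .$$
Since $M$ is closed, $\{0,e\}$ has exactly one decomposition along $M$ and $M^\perp$. That decomposition has the displayed form, because its first components add up to zero. Hence there is exactly one solution $w$. Taking the inner product of the decomposition with $\{z,Mz\}$ gives (2.1). $\square$

REMARKS. (i) Decomposing along a graph is von Neumann's device for inverting $I+T^*T$ [10]. It underlies Stone's characteristic matrix [11] and Neuberger's Sobolev gradients [9]. For closed subspaces, the formula for the projection is known; see [3, Lemma 6.4] and [12, Theorems 5.2 and 5.8].

(ii) The same device occurs in [6]. There it is applied to the graph of $S$, which requires knowing that $S$ is closed and that $MS=S^*S$. It is used only for surjectivity, while injectivity and (2.1) are verified separately. Applied to the graph of $M$, it gives all three at once.

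**3. Convergence in the graph norm.** Let $g\in H_2$. A *least-squares solution* of $Mx=g$ is a vector $u\in D$ that minimizes $\|Mu-g\|$. Since $\operatorname{Range}M$ is a linear subspace, this is equivalent to $Mu-g\perp\operatorname{Range}M$.

Let $P$ be the orthogonal projector of $H_1$ onto $N$. Let $Q$ be that of $H_2$ onto the closure of $\operatorname{Range}M$, which is $(\operatorname{Null}M^*)^\perp$. The *orthogonal generalized inverse* of $M$ is
$$K=M^\#:=(I-P)M^{-1}Q.$$
The following facts are standard, and we include the proof.

**PROPOSITION 3.1.** *Suppose that $\operatorname{Range}M$ is closed. Then $K$ is a bounded operator from all of $H_2$ into $H_1$, with $MK=Q$, $KQ=K$, and $KM=I-P$ on $D$. Moreover,*
$$\langle v,z\rangle=\langle K^*v,Mz\rangle\qquad(v\in N^\perp,\ z\in D), \tag{3.1}$$
*and $\operatorname{Range}M^*=N^\perp$.*

PROOF. For each $h\in H_2$, the solutions of $Mz=Qh$ form a coset of $N$, and $Kh$ is its unique member in $N^\perp$. This gives the three operator identities. The graph of $K$ is described by the closed conditions $z\in N^\perp$, $\{z,Qh\}\in M$, so $K$ is bounded by the closed graph theorem. For $v\in N^\perp$ and $z\in D$ we have $\langle v,z\rangle=\langle v,(I-P)z\rangle=\langle v,KMz\rangle$, which is (3.1). Finally, (3.1) says that $\{K^*v,v\}\in M^*$, so $N^\perp\subset\operatorname{Range}M^*$. The reverse inclusion was noted in §1. $\square$

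We can now prove the theorem of Lee and Nashed.

**THEOREM 3.2.** *Let $M\subset H_1\oplus H_2$ be a closed linear operator, $g\in H_2$, and $x_0\in\operatorname{Dom}M$. For $n=0,1,2,\dots$ put*
$$r_n:=S_{M^*}(MS_{M^*}+I)^{-1}(Mx_n-g),\qquad x_{n+1}:=x_n-\alpha_nr_n,$$
*where $\alpha_n\ge0$ satisfies $\alpha_n\|Mr_n\|^2=\|r_n\|_M^2$. Then the sequence $(x_n)$ is well defined in $\operatorname{Dom}M$, and the following hold.*

(i) *The conditions $r_n=0$ and $Mr_n=0$ are equivalent. They hold if and only if $x_n$ is a least-squares solution of $Mx=g$.*

(ii) *$\|r_n\|_M\to0$. If no $r_i$ vanishes, then*
$$x_{n+1}=x_0-\sum_{i=0}^n\frac{\|r_i\|^2+\|Mr_i\|^2}{\|Mr_i\|^2}\,r_i .$$

(iii) *If $\operatorname{Range}M$ is closed, then $u:=Px_0+M^\#g$ is a least-squares solution and $\|x_n-u\|_M\to0$. The limit equals $M^\#g$ if and only if $x_0\in\operatorname{Range}M^*$.*

PROOF. Given $x_n\in D$, put $e_n:=Mx_n-g$. By Proposition 2.1, $r_n$ is defined and lies in $D$, and (2.1) holds for the pair $r_n,e_n$. The choice $z=r_n$ gives
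$$\|r_n\|_M^2=\langle e_n,Mr_n\rangle. \tag{3.2}$$

(i) By (3.2), each of the conditions $Mr_n=0$ and $e_n\perp\operatorname{Range}M$ implies $r_n=0$. Conversely, $r_n=0$ implies both, the second by (2.1). It follows that $x_{n+1}\in D$ is well defined: either $r_n=0$ and $x_{n+1}=x_n$, or $\alpha_n=\|r_n\|_M^2/\|Mr_n\|^2\ge1$.

(ii) Since $e_{n+1}=e_n-\alpha_nMr_n$, (3.2) gives
$$\|e_n\|^2-\|e_{n+1}\|^2=2\alpha_n\|r_n\|_M^2-\alpha_n^2\|Mr_n\|^2=\alpha_n\|r_n\|_M^2\ge\|r_n\|_M^2. \tag{3.3}$$
Thus $\sum_n\|r_n\|_M^2\le\|e_0\|^2$, and $\|r_n\|_M\to0$. Summing the recursion gives the formula for $x_{n+1}$.

(iii) We have $u\in D$ and $Mu=Qg$, so $u$ is a least-squares solution and $M(x_n-u)=Qe_n$. Every $r_n$ lies in $\operatorname{Range}M^*=N^\perp$. Hence $Px_n=Px_0=Pu$, that is, $x_n-u\in N^\perp$. Substituting (3.1), with $v=r_n$, into (2.1) gives
$$\langle Mr_n+K^*r_n,\,Mz\rangle=\langle e_n,Mz\rangle\qquad(z\in D).$$
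So $Qe_n=Mr_n+QK^*r_n$, which is the first of the identities
$$M(x_n-u)=Mr_n+QK^*r_n,\qquad x_n-u=r_n+KK^*r_n. \tag{3.4}$$
The second follows on applying $K$, since $KM$ is the identity on $D\cap N^\perp$ and $KQ=K$. Both right-hand sides tend to zero, by (ii) and the boundedness of $K$. Finally, $u=Kg$ if and only if $Px_0=0$, that is, $x_0\in N^\perp=\operatorname{Range}M^*$. $\square$

REMARK. The computation (3.3) is the classical one for exact line search; compare [5, 8]. Also as in the bounded theory, closedness of the range enters through the bounded invertibility of $M$ on $D\cap N^\perp$. The saving in (iii) comes from using this fact in the form (3.1), which yields both the error formula and the condition on $x_0$.

REMARK. When the range is closed, (3.4) also gives a geometric rate, though not the sharp one. Put $c:=1+\|K\|^2$. The first identity and the Cauchy–Schwarz inequality give $\|Qe_n\|^2\le c\|r_n\|_M^2$. Since $(I-Q)e_n$ does not depend on $n$, (3.3) then gives $\|Qe_{n+1}\|^2\le(1-1/c)\|Qe_n\|^2$. As $x_n-u=KQe_n$, we obtain
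$$\|x_n-u\|_M^2\le c\,\|Qe_n\|^2\le c\,(1-1/c)^n\|Qe_0\|^2 .$$

The description of the graph topology adjoint in [6, Theorem 2.2] was not needed above. Its first assertion, that $(MS+I)^{-1}$ is an operator, is contained in Proposition 2.1. For completeness we deduce the others.

**COROLLARY 3.3.** *Let $M$ be a closed linear operator, and let $Y$ be the Hilbert space $(D,\|\cdot\|_M)$. Let $M_*:H_2\to Y$ be the (bounded, everywhere defined) adjoint of the bounded operator $M:Y\to H_2$. Then $M_*=S(MS+I)^{-1}$, and*
$$\operatorname{Null}M_*=\operatorname{Null}M^*=\operatorname{Null}MM^*,\qquad\operatorname{Range}M_*=D\cap\operatorname{Range}M^*.$$
*If one of the subspaces $\operatorname{Range}M\subset H_2$, $\operatorname{Range}M^*\subset H_1$, $\operatorname{Range}M_*\subset Y$ is closed, then all three are.*

PROOF. Identity (2.1) says precisely that $r=M_*e$. Next,
$$\operatorname{Null}M_*=(\operatorname{Range}M)^\perp=\operatorname{Null}M^*\subset\operatorname{Null}MM^*.$$
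If $\{w,v\}\in M^*$ and $Mv=0$, then $v\in N^\perp\cap N$, so $v=0$. Thus the last inclusion is an equality.

The formula for $M_*$ shows that $\operatorname{Range}M_*\subset D\cap\operatorname{Range}M^*$. Conversely, if $r\in D$ and $\{w,r\}\in M^*$, then $r=Sw$ by (1.1), and so $r=M_*(Mr+w)$.

If $\operatorname{Range}M$ is closed, so is $\operatorname{Range}M^*$, by Proposition 3.1. If $\operatorname{Range}M^*$ is closed, so is $\operatorname{Range}M_*$, which is its preimage under the continuous inclusion $Y\to H_1$. If $\operatorname{Range}M_*$ is closed, Proposition 3.1 applied to $M_*$ shows that its adjoint $M:Y\to H_2$ has closed range. $\square$
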